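# Two-sample inference for covariance operators with the Procrustes statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Procrustes (Bures–Wasserstein) distance between sample covariance operators is a standard statistic for checking whether two groups of curves share a covariance. We derive its asymptotic null distribution in infinite dimension, for fully observed curves and sample sizes of the same order. Under finite fourth moments, we give a necessary and sufficient condition for the scaled squared distance to have a limit law. When the condition fails, as it does for Brownian motion, the statistic diverges. For Gaussian curves with an arbitrary covariance operator, the divergence is deterministic: the centered statistic converges to a series of centered chi-squared variables, and we find the centering explicitly up to $o(1)$. A centered limit also holds for non-Gaussian curves whose eigenvalues are $O(j^{-a})$ with $a>3/2$ and whose standardized scores have bounded moments of each order. For Gaussian curves, we further construct an asymptotically exact test that needs no resampling or tuning, compute its local power, and obtain a linear representation of the squared distance under every alternative.

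## 1. Introduction

Comparing two groups of curves is a basic task in functional data analysis. Several tests for equal means, such as that of Wang (2021), assume that the groups share a covariance operator. Zhang, Sang and Qin (2023) argued that this assumption is hard to verify. They pointed to the Procrustes statistic of Pigoli et al. (2014), whose theory is incomplete and whose p-values therefore come from permutations. This paper develops that theory.

Limit laws are available for covariance tests based on the Hilbert–Schmidt norm (Panaretos, Kraus and Maddocks, 2010; Boente, Rodriguez and Sued, 2018). The Procrustes distance instead equals the 2-Wasserstein distance between the corresponding centered Gaussian laws (Masarotto, Panaretos and Zemel, 2019). Rippl, Munk and Sturm (2016) found its limit laws for Gaussian vectors of fixed dimension. Tiomoko and Couillet (2019) estimated it consistently when the dimension is proportional to the sample size. In infinite dimension, Santoro and Panaretos (2023) treated barycentres of random covariance operators, and Cabassi et al. (2017) extended the permutation test to several groups. To our knowledge, no null limit law is known for a covariance of infinite rank.

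The obstacle is that the finite-dimensional expansion divides by sums of eigenvalues, which accumulate at zero. Moreover, a sample covariance has finite rank, so it is never a small relative perturbation of such a covariance.

We obtain four results, for fully observed curves and sample sizes of the same order.

1. Under finite fourth moments, we characterize when the statistic has a null limit. Otherwise it tends to infinity.
2. The centered statistic converges for every Gaussian null law, with no condition on the eigenvalues. It also converges for non-Gaussian laws with eigenvalues $O(j^{-a})$, $a>3/2$, and bounded standardized moments.
3. For Gaussian curves, we compute the centering and estimate it with error $o_p(1)$, although it can grow almost as fast as the sample size. This gives p-values without resampling.
4. For Gaussian curves with unequal covariances, we prove a central limit theorem and determine exactly when its bias is negligible.

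Several tools are borrowed. Lemma 3.2(i) is a form of the bound of the Bures distance by the Bures $\chi^2$-divergence (see Bădescu, O'Donnell and Wright, 2019). Centering a transport cost at its mean and applying a variance inequality follows del Barrio and Loubes (2019). Our log-determinant bounds are in the spirit of Oyman et al. (2003). The expected characteristic polynomials belong to finite free probability (Marcus, Spielman and Srivastava, 2022), and Lemma G.1 is related to the commutator formula of Campbell (2022).

Section 2 defines the statistic and Section 3 states the results. Section 4 gives two examples and Section 5 concludes. Proofs are in the Appendices.

## 2. Model and Estimation

### 2.1. Problem Setup

For $g=1,2$, let $X_{g1},\dots,X_{gn_g}$, $n_g\ge2$, be i.i.d. copies of a random element $X_g$ of a real separable Hilbert space $\mathcal H$. It has mean $\mu_g$ and covariance operator $C_g$, and the two samples are independent. We test
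$$H_0:C_1=C_2\quad\text{against}\quad H_1:C_1\ne C_2 .$$

Under $H_0$, write $C\neq0$ for the common covariance. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be its finitely or infinitely many positive eigenvalues, with eigenfunctions $\phi_j$. We then replace $\mathcal H$ by the closed span of the $\phi_j$. Put
$$\xi_{gj}=\langle X_g-\mu_g,\phi_j\rangle,\qquad \tau=\sum_j\lambda_j,\qquad \tau_J=\sum_{j>J}\lambda_j,\qquad \omega_{jk}=\frac{\lambda_j\lambda_k}{\lambda_j+\lambda_k}.$$

We write $\|\cdot\|_\nu$ for Schatten norms, so $\nu=1,2,\infty$ give the trace, Hilbert–Schmidt and operator norms. Also, $(p)_k=p(p-1)\cdots(p-k+1)$, and $e_k$ is the $k$th elementary symmetric function.

### 2.2. The Procrustes Statistic

For covariance operators $A,B$, the Procrustes metric is defined by
$$\Pi^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}.$$
If $A=L_1^*L_1$ and $B=L_2^*L_2$, with $L_1,L_2$ mapping into the same space, then
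$$\Pi^2(A,B)=\|L_1\|_2^2+\|L_2\|_2^2-2\|L_1L_2^*\|_1=\inf_{U\text{ orthogonal}}\|L_1-UL_2\|_2^2. \tag{2.1}$$
In particular, compressing both operators to a subspace cannot increase $\Pi$.

Let $p=n_1-1$, $q=n_2-1$, $N=p+q$ and $m=pq/N$, so that $1/m=1/p+1/q$. Let $\hat C_1,\hat C_2$ be the sample covariances, with divisors $p$ and $q$. Define
$$T=m\,\Pi^2(\hat C_1,\hat C_2),\qquad \mathbb D=\sqrt m(\hat C_1-\hat C_2),\qquad \hat C=(p\hat C_1+q\hat C_2)/N .$$

## 3. Theoretical Properties

### 3.1. General Assumptions

Limits are taken as $N\to\infty$ through the integers.

**Assumption 1.** $p/N\to r\in(0,1)$, and $\mathbb E\|X_g\|^4<\infty$ for $g=1,2$.

**Assumption 2.** $X_1$ and $X_2$ are Gaussian.

**Assumption 3.** $\lambda_j=O(j^{-a})$ for some $a>3/2$, and $\sup_{g,j}\mathbb E|\xi_{gj}/\sqrt{\lambda_j}|^\nu<\infty$ for every $\nu\ge1$.

Assumptions 2 and 3 are alternatives. Assumption 3 allows dependent scores and different laws in the two groups.

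Under $H_0$ and Assumption 1, $\mathbb D$ converges weakly in the Hilbert–Schmidt norm to a centered Gaussian operator $\mathbb G$. Its entries in the basis $(\phi_j)$ satisfy
$$\operatorname{Cov}(\mathbb G_{jk},\mathbb G_{j'k'})=(1-r)\operatorname{Cov}(\xi_{1j}\xi_{1k},\xi_{1j'}\xi_{1k'})+r\operatorname{Cov}(\xi_{2j}\xi_{2k},\xi_{2j'}\xi_{2k'}).$$

### 3.2. Local Structure of the Distance

For $t>0$, define
$$\ell_t(A,B)=\log\det(I+t^{-2}AB),\qquad R_t(B,A)=t(t^2+BA)^{-1},$$
$$F_t(A,B)=\ell_t(A,A)+\ell_t(B,B)-2\ell_t(A,B).$$

**Lemma 3.1.** *For covariance operators $A,B$,*
$$\int_0^\infty\ell_t(A,B)\,dt=\pi\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2},\qquad \Pi^2(A,B)=\frac1\pi\int_0^\infty F_t(A,B)\,dt .$$
*The derivative of $F_t$ in $A$ in the direction $H$ is*
$$2\operatorname{tr}\{HR_t(B,A)(A-B)R_t(A,A)\}, \tag{3.1}$$
*and $\|R_t(B,A)\|_\infty\le t^{-1}\{1+(\|A\|_\infty+\|B\|_\infty)/t\}$.*

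Let $\mathcal S_C$ be the Hilbert space of symmetric arrays $D$ with
$$\|D\|_C^2=\sum_{j,k}\frac{D_{jk}^2}{2(\lambda_j+\lambda_k)}<\infty .$$
Write $Q_J(D)$ for the partial sum over $j,k\le J$.

**Lemma 3.2.** *Let $A,B$ be covariance operators.*

*(i) If $B\succeq C/2$, then $\Pi^2(A,B)\le8\|A-B\|_C^2$.*

*(ii) If $\dim\mathcal H<\infty$, then $\Pi^2(A,B)=\{1+o(1)\}\|A-B\|_C^2$ as $A,B\to C$.*

*(iii) Let $C+\epsilon_nH_n$ and $C+\epsilon_nH_n'$ be covariance operators, with $0<\epsilon_n\to0$ and $(H_n,H_n')\to(H,H')$ in $\mathcal S_C^2$. Then $\epsilon_n^{-1}\Pi(C+\epsilon_nH_n,C+\epsilon_nH_n')\to\|H-H'\|_C$.*

### 3.3. Asymptotic Null Distribution

Define
$$\mathcal V=\sum_{g=1}^2\sum_{j,k}\frac{\mathbb E(\xi_{gj}^2\xi_{gk}^2)}{\lambda_j+\lambda_k}.$$

**Theorem 3.1.** *Suppose $H_0$ and Assumption 1 hold. If $\mathcal V<\infty$, then $T\overset d\to\|\mathbb G\|_C^2$, a weighted sum of independent $\chi^2_1$ variables with summable weights. If $\mathcal V=\infty$, then $T\to\infty$ in probability. Moreover, $\mathcal V<\infty$ implies $\sum_jj\lambda_j<\infty$, and the converse holds if $\sup_{g,j}\mathbb E\xi_{gj}^4/\lambda_j^2<\infty$.*

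The next two theorems cover cases in which $T$ diverges. Let $\mathcal Q$ be the $L^2$ limit of $Q_J(\mathbb G)-\mathbb EQ_J(\mathbb G)$ as $J\to\infty$, when it exists. Let the $\zeta_{jk}$ be independent standard normal variables.

**Theorem 3.2.** *Suppose $H_0$ and Assumption 2 hold. For all sample sizes, $\operatorname{Var}(T)\le8\tau^2$. If Assumption 1 also holds, then*
$$T-\mathbb ET\overset d\to\mathcal Q=\sum_{j\le k}\frac{\lambda_j\lambda_k}{\lambda_j+\lambda_k}(\zeta_{jk}^2-1).$$

The series converges because $\sum_{j\le k}\omega_{jk}^2\le\sum_kk\lambda_k^2\le\tau^2$.

**Theorem 3.3.** *Under $H_0$ and Assumptions 1 and 3, $\mathcal Q$ exists and $T-\mathbb ET\overset d\to\mathcal Q$.*

**Remark 3.1.** Theorem 3.3 fails at $a=3/2$. Take independent blocks of $2^b$ scores with common eigenvalue $2^{-3b/2}$. Within a block, let the standardized scores be a uniformly chosen row of a Hadamard matrix, times an independent random sign. All standardized scores are then $\pm1$. In the Hadamard basis, the diagonal entries of $\mathbb G$ in each block contribute a variance of order $2^b(2^b2^{-3b/2})^2=1$ to $Q_J(\mathbb G)$. Squares of jointly Gaussian centered variables are nonnegatively correlated, so $\operatorname{Var}Q_J(\mathbb G)\to\infty$ and $\mathcal Q$ does not exist.

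### 3.4. The Centering

Let $\mathcal N(x)=\sum_j\lambda_j^2/(\lambda_j^2+x^2)$ for $x>0$. Let $x(u)$ be its decreasing inverse, with $x(u)=0$ for $u\ge\operatorname{rank}C$. Define
$$\beta_{p,q}=\frac{4m}\pi\int_0^\infty x(u)\Big\{1-\sqrt{(1-u/p)_+(1-u/q)_+}\Big\}\,du .$$

**Theorem 3.4.** *Suppose $H_0$ and Assumption 2 hold. For all sample sizes, $|\mathbb ET-\beta_{p,q}|\le2\tau$. If Assumption 1 also holds, then*
$$\mathbb ET=\beta_{p,q}+\tau/4+o(1).$$

The form of $\beta_{p,q}$ is suggested by the limiting spectra of products of random matrices (Müller, 2002). The theorem adds a dimension-free error bound and the constant term.

### 3.5. Linear Representation under Alternatives

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $C_1^{1/2}C_2^{1/2}$. Put $D_1=C_1-(C_1^{1/2}C_2C_1^{1/2})^{1/2}$, and define $D_2$ symmetrically.

**Theorem 3.5.** *Suppose Assumption 2 holds, with arbitrary $C_1,C_2$. On a suitable probability space,*
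$$\Pi^2(\hat C_1,\hat C_2)=\Pi^2(C_1,C_2)+\frac1p\sum_{i=1}^pU_{1i}+\frac1q\sum_{i=1}^qU_{2i}+\frac{T^\circ}m .$$
*The $U_{gi}$ are independent, centered and identically distributed within groups, with variance $2\|D_g\|_2^2$. The variable $T^\circ$, which may depend on them, has the Gaussian null law of $T$ with eigenvalues $\sigma_j$. Under Assumption 1,*
$$\sqrt m\{\Pi^2(\hat C_1,\hat C_2)-\mathbb E\Pi^2(\hat C_1,\hat C_2)\}\overset d\to N\big(0,\,2(1-r)\|D_1\|_2^2+2r\|D_2\|_2^2\big).$$
*The variance is positive if $C_1\neq C_2$. The expectation can be replaced by $\Pi^2(C_1,C_2)$ if and only if $\sum_{j>J}\sigma_j=o(J^{-1/2})$.*

### 3.6. Calibration without Resampling

Let $\hat\lambda=(\hat\lambda_1,\dots,\hat\lambda_N)$ be the $N$ largest eigenvalues of $\hat C$, and fix $\alpha\in(0,1)$.

**Algorithm 1.**

1. For $0\le k\le\min(p,q)$, compute
$$\hat e_k=\frac{N^{2k}}{(N)_k(N+2)_k}\sum_{i+j=2k}(-1)^{k+i}\frac{(N-i)!\,(N-j)!}{\{(N-k)!\}^2}\,e_i(\hat\lambda)e_j(\hat\lambda).$$
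2. Put $\hat P(t)=\sum_k(p)_k(q)_k(pqt^2)^{-k}\hat e_k$ and
$$\hat b=2m\Big\{\operatorname{tr}\hat C-\frac1\pi\int_0^\infty\log\hat P(t)\,dt\Big\}+\frac{(p-q)^2}{2N^2}\operatorname{tr}\hat C .$$
3. Let $\hat c_\alpha$ be the $1-\alpha$ quantile of the series in Theorem 3.2, with the positive $\hat\lambda_j$ in place of the $\lambda_j$.
4. Reject $H_0$ if $T>\hat b+\hat c_\alpha$.

Here $\hat e_1$ is the estimator of $\operatorname{tr}C^2$ of Bai and Saranadasa (1996). Write $c_\alpha$ for the $1-\alpha$ quantile of $\mathcal Q$.

**Theorem 3.6.** *Suppose Assumptions 1 and 2 hold.*

*(i) Under $H_0$, $\hat b-\mathbb ET\to0$ in probability and the rejection probability tends to $\alpha$. The latter convergence is uniform over any family of Gaussian null laws for which $\tau_J/\tau\to0$ uniformly as $J\to\infty$.*

*(ii) For fixed $C_1\ne C_2$, the rejection probability tends to one.*

*(iii) Let $C_2=C$ and $C_1=C^{1/2}(I+m^{-1/2}H)C^{1/2}$, with $H$ symmetric and Hilbert–Schmidt. Put $h_{jk}=H_{jk}$ for $j<k$ and $h_{jj}=H_{jj}/\sqrt2$. The rejection probability tends to*
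$$\mathbb P\Big[\sum_{j\le k}\omega_{jk}\{(\zeta_{jk}+h_{jk})^2-1\}>c_\alpha\Big].$$

**Corollary 3.1.** *Suppose the two groups have the same law, the conditions of Theorem 3.2 or 3.3 hold, and $\mathcal Q$ is nondegenerate. Then the $1-\alpha$ permutation quantile of $T$ is $\mathbb ET+c_\alpha+o_p(1)$. For Gaussian groups with equal means, the permutation test has the local power in Theorem 3.6(iii).*

## 4. Examples

We take Gaussian curves and $p=q$. Then
$$\beta_{p,p}=\frac2\pi\int_0^\infty x(u)\min(u,p)\,du=\frac2\pi\int_0^\infty\int_0^{\mathcal N(x)}\min(u,p)\,du\,dx .$$

### 4.1. Brownian Motion

Here $\lambda_j=\pi^{-2}(j-1/2)^{-2}$ and $\tau=1/2$. With $y=\sqrt{2/x}$, the product formula for the cosine gives $\prod_j(1+\lambda_j^2/x^2)=(\cosh y+\cos y)/2$. Hence
$$\mathcal N(x)=\frac y4h(y),\qquad h(y)=\frac{\sinh y-\sin y}{\cosh y+\cos y}=1+O(e^{-y}).$$
Splitting the integral at $y=4p$ and applying Theorem 3.4 yields
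$$\mathbb ET=\frac1{4\pi}\Big\{\log(4p)+\frac32+\int_0^\infty\frac{h(y)^2-1_{\{y>1\}}}y\,dy\Big\}+\frac18+o(1).$$
Thus $T$ diverges, while $T-(4\pi)^{-1}\log p$ has a non-Gaussian limit.

### 4.2. Rougher Curves

Let $\lambda_j\sim cj^{-a}$ with $1<a<2$. Then $\mathcal N(x)\sim\kappa_a(c/x)^{1/a}$ as $x\to0$, where $\kappa_a=\int_0^\infty(1+s^{2a})^{-1}ds$. Therefore
$$\mathbb ET\sim\frac{2c\,\kappa_a^a}{\pi(a-1)(2-a)}\,p^{2-a}.$$
The mean grows polynomially, but the variance remains at most $8\tau^2$.

## 5. Concluding Remarks

Under the assumptions of Theorem 3.2 or 3.3, high frequencies shift the Procrustes statistic but add little to its fluctuation. For Gaussian curves the shift can be estimated from the pooled spectrum. For identically distributed groups, permutation removes it implicitly.

Three limitations remain. The results do not cover sparse or noisy observation of the curves. Algorithm 1 is justified only for Gaussian data. Finally, we have not studied it numerically, and its alternating sums call for high-precision arithmetic.

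## Appendices

Throughout, $K$ denotes constants that do not depend on $N$ or $t$.

## Appendix A: Proofs for the Lemmas in Section 3

*Proof of Lemma 3.1.* We have $\ell_t(A,B)=\sum_i\log(1+s_i^2/t^2)$, where the $s_i$ are the singular values of $L=B^{1/2}A^{1/2}$. The integral formulas follow from $\int_0^\infty\log(1+s^2/t^2)\,dt=\pi s$.

The derivative of $\ell_t(A,B)$ in $A$ is $\operatorname{tr}\{H(t^2+BA)^{-1}B\}$. Hence (3.1) follows from
$$A(t^2+A^2)^{-1}-(t^2+BA)^{-1}B=t^2(t^2+BA)^{-1}(A-B)(t^2+A^2)^{-1}.$$
Finally, $t^2(t^2+BA)^{-1}=I-B^{1/2}(t^2+LL^*)^{-1}LA^{1/2}$ and $\|(t^2+LL^*)^{-1}L\|_\infty\le1/(2t)$. ∎

With $D=A-B$ and $A_s=B+sD$, integrating (3.1) gives
$$F_t(A,B)=2\int_0^1s\operatorname{tr}\{DR_t(B,A_s)DR_t(A_s,A_s)\}\,ds. \tag{A.1}$$
We also use
$$\frac1\pi\int_0^\infty\frac{t^2\,dt}{(t^2+\lambda_j^2)(t^2+\lambda_k^2)}=\frac1{2(\lambda_j+\lambda_k)}. \tag{A.2}$$

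*Proof of Lemma 3.2.* (i) By (2.1), the compressions of a covariance operator to $\operatorname{span}(\phi_1,\dots,\phi_J)$ converge to it in $\Pi$. We may therefore work in finite dimension and, by continuity, take $A\succ0$. In that case (Bhatia, Jain and Lim, 2019),
$$\Pi^2(A,B)=\sup_{S\succ0}\big[\operatorname{tr}\{(I-S)A\}+\operatorname{tr}\{(I-S^{-1})B\}\big].$$
Define $H=\max(I-S,-2)$ by functional calculus. Then $I-S\preceq H$ and $H+I-S^{-1}\preceq-H^2/4$. With $D=A-B$, the expression in the supremum is at most
$$\operatorname{tr}(HD)-\tfrac18\operatorname{tr}(H^2C)=\sum_{j,k}\Big\{H_{jk}D_{jk}-\frac{\lambda_j+\lambda_k}{16}H_{jk}^2\Big\}\le8\|D\|_C^2 .$$

(ii) For $A,B$ near $C$, the factors $R_t$ in (A.1) have norm at most $Kt/(1+t^2)$, and they converge to $R_t(C,C)$. Apply dominated convergence and (A.2).

(iii) Let $H^J$ be the leading $J\times J$ block of $H$. For large $n$, $C+\epsilon_nH^J\succeq C/2$. By (i),
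$$\limsup_n\epsilon_n^{-1}\Pi(C+\epsilon_nH_n,C+\epsilon_nH^J)\le\sqrt8\,\|H-H^J\|_C,$$
and likewise for $H'$. Since $\Pi^2$ is additive over direct sums, (ii) gives
$$\epsilon_n^{-1}\Pi(C+\epsilon_nH^J,C+\epsilon_nH'^J)\to\|H^J-H'^J\|_C .$$
Use the triangle inequality and let $J\to\infty$. ∎

## Appendix B: Proof of Theorem 3.1

By Jensen's inequality,
$$\sum_{j,k}\frac{\mathbb E\xi_{gj}^2\xi_{gk}^2}{\lambda_j+\lambda_k}=\int_0^\infty\mathbb E\Big(\sum_je^{-s\lambda_j}\xi_{gj}^2\Big)^2ds\ge\sum_{j,k}\omega_{jk}.$$
Since $\omega_{jk}/\min(\lambda_j,\lambda_k)\in[1/2,1]$, the last sum is finite exactly when $\sum_jj\lambda_j$ is. Under bounded kurtosis, the Cauchy–Schwarz inequality gives the reverse bound up to a constant. This proves the last assertion.

Suppose $\mathcal V<\infty$. Then $(X_g-\mu_g)^{\otimes2}$ is square integrable in $\mathcal S_C$, and the central limit theorem holds in that space. The sample means of the scores satisfy
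$$\mathbb E\bar\xi_{gj}^2\bar\xi_{gk}^2\le n_g^{-3}\mathbb E\xi_{gj}^2\xi_{gk}^2+3n_g^{-2}\lambda_j\lambda_k ,$$
so $\|(\bar X_g-\mu_g)^{\otimes2}\|_C=O_p(1/N)$. Hence $\sqrt m(\hat C_g-C)$, $g=1,2$, converge jointly in $\mathcal S_C$. Lemma 3.2(iii) and the extended continuous mapping theorem give $T\overset d\to\|\mathbb G\|_C^2$.

Suppose $\mathcal V=\infty$. Let $T_{[J]}$ be the statistic computed from the first $J$ scores. Then $T\ge T_{[J]}$, and $T_{[J]}\overset d\to Q_J(\mathbb G)$. We have $\mathbb EQ_J(\mathbb G)\to\infty$, because $\sum_{j,k}(\mathbb E\xi_{gj}\xi_{gk})^2/(\lambda_j+\lambda_k)=\tau/2$ is finite. As $Q_J(\mathbb G)$ is a nonnegative Gaussian quadratic form,
$$\mathbb Ee^{-Q_J(\mathbb G)}\le\{1+2\mathbb EQ_J(\mathbb G)\}^{-1/2}\to0 .$$
Thus $\mathbb Ee^{-T}\to0$. ∎

## Appendix C: Proof of Theorem 3.2

After the Helmert transformation, $\hat C_g=L_g^*L_g$. The $j$th columns of $L_1$ and $L_2$ are $\sqrt{\lambda_j/p}\,z_j$ and $\sqrt{\lambda_j/q}\,w_j$, where $z_j\in\mathbb R^p$ and $w_j\in\mathbb R^q$ are independent standard normal vectors. Put
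$$M=L_1L_2^*=(pq)^{-1/2}\sum_j\lambda_jz_jw_j^\top .$$
Padding the shorter vectors with zeros, (2.1) gives
$$T=m\min_U\sum_j\lambda_j\big|z_j/\sqrt p-Uw_j/\sqrt q\big|^2. \tag{C.1}$$
For an index set $S$, define $T_S$ and $M_S$ using only $j\in S$, and let $\tau_S=\sum_{j\in S}\lambda_j$.

**Lemma C.1.** *Let $|S|=J\le\min(p,q)$, and let $s\in[0,\infty)^J$ list the $J$ largest singular values of $M_S$. Then*
$$\mathbb E\{T\mid(z_j,w_j)_{j\in S}\}=T_S+\mathbb ET_{S^c}+\Psi(s),$$
*where $\Psi$ is concave and coordinatewise nondecreasing, $\Psi(0)=0$, and $\Psi\le2J\tau_{S^c}$.*

*Proof.* Write $M'=M_{S^c}$. By (2.1),
$$T-T_S-T_{S^c}=2m(\|M_S\|_1+\|M'\|_1-\|M_S+M'\|_1).$$
The matrix $M'$ is independent of $(z_j,w_j)_{j\in S}$, and its law is invariant under left and right rotations. So the identity holds with
$$\Psi(s)=2m\,\mathbb E\Big(\sum_is_i+\|M'\|_1-\|\operatorname{diag}(s)+M'\|_1\Big),$$
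where $\operatorname{diag}(s)$ is $p\times q$. Concavity and monotonicity follow from the triangle inequality.

Let $V$ be the partial isometry in the polar decomposition of $M'$, so that $\|M'\|_1=\sum_{i,k}V_{ik}M'_{ik}$. Pairing with the contraction $I_J\oplus(V_{ik})_{i,k>J}$ gives
$$\|\operatorname{diag}(s)+M'\|_1\ge\sum_{i\le J}(s_i+M'_{ii})+\sum_{i,k>J}V_{ik}M'_{ik}.$$
Here $\mathbb EM'_{ii}=0$. By exchangeability of rows and of columns, $\mathbb EV_{ik}M'_{ik}=\mathbb E\|M'\|_1/(pq)$. Hence
$$\Psi(s)\le2m\{1-(1-J/p)(1-J/q)\}\mathbb E\|M'\|_1\le2J\,\mathbb E\|M'\|_1\le2J\tau_{S^c}. \qquad∎$$

**Part 1: the variance.** Since $\mathbb E|z_j|/\sqrt p\ge1-1/p$, and likewise for $w_j$, we have $\mathbb ET_{\{j\}}\le2\lambda_j$. Lemma C.1 with $S=\{j\}$ then gives
$$\mathbb E(T-T_{\{j\}^c})\le2\tau. \tag{C.2}$$

First let $C$ have finite rank. Let $\varrho_j$ be the $j$th term of (C.1), including the factor $m$, at a minimizing $U$. This $U$ is also a candidate for $T_{\{j\}^c}$, so $\varrho_j\le T-T_{\{j\}^c}$.

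The function $T$ is locally Lipschitz. Where it is differentiable, its gradient is that of (C.1) with $U$ held fixed. Therefore
$$|\nabla_{z_j}T|^2+|\nabla_{w_j}T|^2\le4m\lambda_j(1/p+1/q)\varrho_j=4\lambda_j\varrho_j .$$
Let $\mathcal F_J=\sigma(z_j,w_j:j\le J)$. The Gaussian Poincaré inequality and (C.2) give
$$\mathbb E\operatorname{Var}(T\mid\mathcal F_J)\le8\tau\tau_J. \tag{C.3}$$
This extends to infinite rank because $T_{[J']}\to T$ in $L^2$ as $J'\to\infty$. The case $J=0$ is the stated variance bound.

**Part 2: the limit.** Fix $J\le\operatorname{rank}C$. By Lemma C.1 and (C.3),
$$\operatorname{Var}(T-T_{[J]})\le8\tau\tau_J+\operatorname{Var}\Psi(s).$$
By the law of large numbers, $s\to\lambda_{[J]}=(\lambda_1,\dots,\lambda_J)$ in probability. Suppose $(1+\eta)^{-1}\lambda_{[J]}\le s\le(1+\eta)\lambda_{[J]}$ coordinatewise. Monotonicity, concavity and $\Psi(0)=0$ then give $|\Psi(s)-\Psi(\lambda_{[J]})|\le2J\tau\eta$. Since $\Psi$ is bounded uniformly in $N$, $\operatorname{Var}\Psi(s)\to0$.

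By Lemma 3.2(ii), $T_{[J]}-Q_J(\mathbb D)\to0$ in probability. Both terms are bounded in $L^2$, the first by (C.2) and (C.3). So the convergence also holds in $L^1$, and
$$\lim_{J\to\infty}\limsup_{N\to\infty}\mathbb E\big|T-\mathbb ET-\{Q_J(\mathbb D)-\mathbb EQ_J(\mathbb G)\}\big|=0. \tag{C.4}$$
The entries $\mathbb G_{jk}$, $j\le k$, are independent with variances $(1+1_{\{j=k\}})\lambda_j\lambda_k$. Thus $Q_J(\mathbb G)=\sum_{j\le k\le J}\omega_{jk}\zeta_{jk}^2$, and the theorem follows. ∎

## Appendix D: Proof of Theorem 3.3

Write $F_t=F_t(\hat C_1,\hat C_2)$. Choose $\eta\in(0,1)$ with $3(1+\eta)<2a$. For $t\le1$, put
$$k_t=t^{-1/a},\qquad k_*=k_t^{1+\eta},\qquad\Omega=(C+t)^{1/2},\qquad\varepsilon=\max_g\|\Omega^{-1}(\hat C_g-C)\Omega^{-1}\|_\infty .$$

**Part 1: relative error.** We claim that, for every $\nu$,
$$\|\varepsilon\|_{L^\nu}\le K_\nu(k_*/N)^{1/2}\qquad\text{if }N\ge k_*. \tag{D.1}$$

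Let $y=\Omega^{-1}(X_g-\mu_g)$, so $\mathbb Ey^{\otimes2}\preceq I$. By Minkowski's inequality, every $L^\nu$ norm of $\|y\|^2$ is at most $K_\nu\sum_j\lambda_j/(\lambda_j+t)\le K_\nu k_t$. The operator $V=\mathbb E(\|y\|^2y^{\otimes2})$ therefore has trace at most $Kk_t^2$, and
$$\|V\|_\infty\le k_t^{1+\eta/2}+\mathbb E\big(\|y\|^41\{\|y\|^2>k_t^{1+\eta/2}\}\big)\le Kk_t^{1+\eta/2}.$$
Interpolation gives $\|V\|_{\nu/2}\le Kk_*$ for $\nu\ge4/\eta$.

We use the noncommutative Rosenthal inequality (Junge and Xu, 2008). For independent centered self-adjoint $Y_i$ and $\nu\ge2$, it states that
$$\Big(\mathbb E\Big\|\sum_iY_i\Big\|_\nu^\nu\Big)^{1/\nu}\le K_\nu\Big\{\Big\|\sum_i\mathbb EY_i^2\Big\|_{\nu/2}^{1/2}+\Big(\sum_i\mathbb E\|Y_i\|_\nu^\nu\Big)^{1/\nu}\Big\}.$$
For $Y_i=(y_i^{\otimes2}-\mathbb Ey^{\otimes2})/n_g$ and $\nu\ge4/\eta$, the right side is at most $K_\nu\{(k_*/N)^{1/2}+k_tN^{1/\nu-1}\}$. The second term is at most the first when $N\ge k_*$. The sample mean and the divisor $n_g-1$ add $O(k_t/N)$ in $L^\nu$, by the Marcinkiewicz–Zygmund inequality applied to each score. This proves (D.1).

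**Part 2: small $t$.** Replace one observation by an independent copy, and mark the new quantities with a prime. By symmetry, take it to be $X_{1i}$. Let $\bar X_{-i}$ be the mean of the other observations in that group. Then $\hat C_1$ is the sum of $n_1^{-1}(X_{1i}-\bar X_{-i})^{\otimes2}$ and a covariance operator free of $X_{1i}$. It follows that
$$\Delta=\|\Omega^{-1}(\hat C_1'-\hat C_1)\Omega^{-1}\|_1$$
satisfies $\|\Delta\|_{L^4}\le Kk_t/N$. Interlacing under positive rank-one perturbations also gives
$$|F_t'-F_t|\le3\log(1+\Gamma^2/t^2),\qquad\Gamma=\|\hat C_1\|_\infty+\|\hat C_1'\|_\infty+\|\hat C_2\|_\infty. \tag{D.2}$$

We need a better bound on the event $\max(\varepsilon,\varepsilon')\le1/2$. The operator $\Omega R_t(B,A)\Omega$ is the upper left block of the inverse of
$$\begin{pmatrix}t\Omega^{-2}&\Omega^{-1}B\Omega^{-1}\\-\Omega^{-1}A\Omega^{-1}&t\Omega^{-2}\end{pmatrix}.$$
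At $A=B=C$, this is a direct sum of $2\times2$ matrices with singular values $(t^2+\lambda_j^2)^{1/2}/(t+\lambda_j)\ge2^{-1/2}$. After a perturbation of norm at most $1/2$, the inverse has norm less than $5$. Integrating (3.1) from $\hat C_1$ to $\hat C_1'$ therefore gives, on this event,
$$|F_t'-F_t|\le100\max(\varepsilon,\varepsilon')\Delta. \tag{D.3}$$

If $N\ge k_*$, the complementary event has probability at most $K(k_*/N)^6$, by (D.1) with $\nu=12$. Combining (D.1)–(D.3) by the Cauchy–Schwarz inequality,
$$\mathbb E(F_t'-F_t)^2\le K(k_*/N)^3\log^2(e/t).$$
If $N<k_*$, the same bound follows from (D.2) alone. The Efron–Stein inequality yields
$$\{\operatorname{Var}(mF_t)\}^{1/2}\le Kt^{-3(1+\eta)/(2a)}\log(e/t).$$
This is integrable at zero, so by Minkowski's inequality
$$\lim_{\delta\to0}\sup_N\sup_{0\le\delta'\le\delta}\operatorname{Var}\Big(m\int_{\delta'}^\delta F_t\,dt\Big)=0. \tag{D.4}$$

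**Part 3: large $t$.** Let $c_{jk}(\delta)$ be the left side of (A.2) with the integral restricted to $t\ge\delta$. The form $Q^\delta(D)=\sum_{j,k}c_{jk}(\delta)D_{jk}^2$ is continuous in the Hilbert–Schmidt norm. By (A.1), the norm bound in Lemma 3.1 and the resolvent identity,
$$\Big|\frac m\pi\int_\delta^\infty F_t\,dt-Q^\delta(\mathbb D)\Big|\le K_\delta(1+\Gamma)^3\|\mathbb D\|_2^2\max_g\|\hat C_g-C\|_\infty .$$
The right side tends to zero in $L^2$. Also, $Q^\delta(\mathbb D)\to Q^\delta(\mathbb G)$ in distribution, with convergence of moments. By (D.4), $\operatorname{Var}Q^\delta(\mathbb G)$ stays bounded as $\delta\to0$.

The coefficients $c_{jk}(\delta)$ increase to $c_{jk}(0)$, and $\operatorname{Cov}(\mathbb G_{jk}^2,\mathbb G_{j'k'}^2)\ge0$. By monotone convergence,
$$\sum c_{jk}(0)c_{j'k'}(0)\operatorname{Cov}(\mathbb G_{jk}^2,\mathbb G_{j'k'}^2)<\infty .$$
By dominated convergence, $\mathcal Q$ exists and is the $L^2$ limit of $Q^\delta(\mathbb G)-\mathbb EQ^\delta(\mathbb G)$. Finally, Lemma 3.1 and (D.4) show that (C.4) holds with $Q^{1/J}$ in place of $Q_J$. This proves the theorem. ∎

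## Appendix E: Proof of Theorem 3.4

Write $\ell_t=\ell_t(\hat C_1,\hat C_2)$ and $\ell_t^0=\ell_t(C,C)$. Since $-t\,\partial_t\ell_t^0=2\mathcal N(t)$, Fubini's theorem gives $\ell_t^0=2\int_0^\infty\log_+\{x(v)/t\}\,dv$. Define
$$\theta(v)=x(v)\sqrt{(1-v/p)_+(1-v/q)_+},\qquad\bar\ell_t=2\int_0^\infty\log_+\{\theta(v)/t\}\,dv .$$
Then $\int\bar\ell_t\,dt=2\int\theta(v)\,dv$ and $\int\ell_t^0\,dt=2\int x(v)\,dv=\pi\tau$. By Lemma 3.1,
$$\mathbb ET-\beta_{p,q}=\frac{2m}\pi\int_0^\infty(\bar\ell_t-\mathbb E\ell_t)\,dt. \tag{E.1}$$

Let $f(z)=\prod_j(1+\lambda_j^2z)$. Let $\mathcal J_p$ be the operator that multiplies the coefficient of $z^k$ by $(p)_k$. At $z=1/(pqt^2)$, put
$$P=\mathcal J_p\mathcal J_qf(z),\qquad P^-=\mathcal J_{p-1}\mathcal J_{q-1}f(z).$$

**Lemma E.1.** *We have $P=\mathbb Ee^{\ell_t}$. Both $\mathbb E\ell_t$ and $\bar\ell_t$ lie in $[\log P^-,\log P]$, and this interval has length at most $\ell_t^0/m$.*

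*Proof.* All quantities converge under truncation of the eigenvalue sequence, so assume finite rank.

*The expectation.* Let $Z,W$ have columns $z_j,w_j$, and let $\Lambda=\operatorname{diag}(\lambda_j)$. Then $e^{\ell_t}=\det(I+zZ\Lambda W^\top W\Lambda Z^\top)$. Condition on $W$, and let $\kappa_i$ be the eigenvalues of $\Lambda W^\top W\Lambda$. By rotation invariance and expansion in principal minors,
$$e^{\ell_t}\overset d=\sum_Sz^{|S|}\det(Z_S^\top Z_S)\prod_{i\in S}\kappa_i,\qquad e_k(\kappa)=\sum_{|S|=k}\det(W_S^\top W_S)\prod_{j\in S}\lambda_j^2 .$$
For $|S|=k\le p$, the determinant $\det(Z_S^\top Z_S)$ is a product of independent $\chi^2_p,\dots,\chi^2_{p-k+1}$ variables. Its mean is $(p)_k$. Hence $\mathbb Ee^{\ell_t}=P$ and $\mathbb E\ell_t\le\log P$.

Its geometric mean is at least $(p-1)_k$, because $\exp(\mathbb E\log\chi^2_\nu)\ge\nu-1$. Apply Jensen's inequality to the convex function log-sum-exp, first over $Z$ and then over $W$. This gives $\mathbb E\ell_t\ge\log P^-$.

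*The length.* Consider any $g(z)=\prod_j(1+c_jz)$ with $c_j\ge0$. We have $y^p\mathcal J_pg(1/y)=\prod_j(1+c_j\partial_y)y^p$, which is real-rooted by Rolle's theorem. Hence $\mathcal J_pg(z)=\prod_{i\le p}(1+s_iz)$ with $s_i\ge0$. Since $(p-1)_k=(1-k/p)(p)_k$, the arithmetic–geometric mean inequality gives
$$\mathcal J_{p-1}g(z)=\mathcal J_pg(z)\,\frac1p\sum_{i\le p}\frac1{1+s_iz}\ge\{\mathcal J_pg(z)\}^{1-1/p}.$$
Applying this twice gives $\log P^-\ge(1-1/m)\log P$. Also $\log P\le\ell_t^0$.

*The value $\bar\ell_t$.* Put $\operatorname{cap}_u(g)=\inf_{y>0}g(y)y^{-u}$ and
$$\gamma(u)=\int_0^u\log\{(1-v/p)(1-v/q)\}\,dv .$$
Choose $u$ with $\theta(u)=t$. The infimum defining $\operatorname{cap}_u(f)$ is attained at $y=x(u)^{-2}$ and equals $\exp\{2\int_0^u\log x(v)\,dv\}$. Thus
$$e^{\bar\ell_t}=e^{\gamma(u)}t^{-2u}\operatorname{cap}_u(f).$$
For $k<\min(p,q)$, monotonicity of the integrand and concavity of $\gamma$ give
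$$\frac{(p-1)_k(q-1)_k}{(pq)^k}\le e^{\gamma(k)}\le e^{\gamma(u)}\{t/x(u)\}^{2(k-u)}.$$
The left side vanishes for larger $k$. Summing yields $P^-\le e^{\bar\ell_t}$.

For the other direction we use the univariate case of an inequality of Anari and Oveis Gharan (2017). For real-rooted polynomials $g=\sum_kg_ky^k$ and $h=\sum_kh_ky^k$ with nonnegative coefficients, and $u\ge0$,
$$\sum_kk!\,g_kh_k\ge(u/e)^u\operatorname{cap}_u(g)\operatorname{cap}_u(h).$$
Take $h(y)=(1+y)^p$ and rescale the argument of $g$. This gives
$$\operatorname{cap}_u(\mathcal J_pg)\ge\exp\Big\{\int_0^u\log(p-v)\,dv\Big\}\operatorname{cap}_u(g).$$
Applying this twice, $P\ge z^u\operatorname{cap}_u(\mathcal J_p\mathcal J_qf)\ge e^{\bar\ell_t}$. ∎

Lemma E.1 and (E.1) give $|\mathbb ET-\beta_{p,q}|\le2\tau$.

To identify the limit, put $\rho_j=\lambda_j^2/(\lambda_j^2+t^2)$ and $\mathcal N_2(t)=\sum_j\rho_j^2$, so that $\int_0^\infty\mathcal N_2(t)\,dt=\pi\tau/4$. We first note that, for every symmetric Hilbert–Schmidt $H$,
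$$\mathbb E\{\operatorname{tr}(H\mathbb D)\mid\hat C\}=0,\qquad\mathbb E[\{\operatorname{tr}(H\mathbb D)\}^2\mid\hat C]\to2\operatorname{tr}(HCHC)\ \text{ in }L^1. \tag{E.2}$$
To see this, let $Y_1,\dots,Y_N$ be the pooled Helmert vectors, which are i.i.d. $N(0,C)$. Condition on their unordered set, which determines $\hat C$. Then $\operatorname{tr}(H\mathbb D)$ has mean zero, and its variance is the sample variance of the $\langle Y_i,HY_i\rangle$.

**Lemma E.2.** *For each $t>0$, $m(\log P-\mathbb E\ell_t)\to\mathcal N_2(t)$, and*
$$m\{\log\mathbb E(e^{\ell_t}\mid\hat C)-\mathbb E(\ell_t\mid\hat C)\}\to(1-2r)^2\mathcal N_2(t)\quad\text{in }L^1.$$

*Proof.* Let $C^*$ be $C$ in the first case and $\hat C$ in the second, and let $\mathbb E^*$ denote expectation given $C^*$. Put $\upsilon=\ell_t-\ell_t(C^*,C^*)$ and $H_t=C(t^2+C^2)^{-1}$. The derivative of $\ell_t$ and the bound on $R_t$ in Appendix A give, in every $L^\nu$,
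$$\sqrt m\,\upsilon-\sqrt m\operatorname{tr}\{H_t(\hat C_1+\hat C_2-2C^*)\}\to0 .$$
Since $\log(1+s^2)\le s$ for $s\ge0$, we have $|\upsilon|\le(\operatorname{tr}\hat C_1+\operatorname{tr}\hat C_2+\tau)/t$. Each exponential moment of $|\upsilon|$ is therefore bounded for large $N$. Taylor expansion gives
$$\log\mathbb E^*e^\upsilon-\mathbb E^*\upsilon=\tfrac12\operatorname{Var}^*(\upsilon)+O_p(m^{-3/2}).$$
The left side lies between $0$ and $\mathbb E^*(\upsilon^2e^{|\upsilon|})/2$, so $m$ times it is bounded in $L^2$ for large $N$.

In the first case, $m\operatorname{Var}(\upsilon)\to2\operatorname{tr}(H_tCH_tC)=2\mathcal N_2(t)$. In the second, $\sqrt m(\hat C_1+\hat C_2-2\hat C)=(q-p)\mathbb D/N$, and (E.2) applies. ∎

Let $\varkappa$ be a sum of independent Bernoulli$(\rho_j)$ variables. Then
$$Pe^{-\ell_t^0}=\mathbb E\{(p)_\varkappa(q)_\varkappa/(pq)^\varkappa\}.$$
The quantity $m\{1-(p)_k(q)_k/(pq)^k\}$ is at most $\binom k2$ and converges to it. Hence
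$$m(\ell_t^0-\log P)\to\{\mathcal N(t)^2-\mathcal N_2(t)\}/2 .$$
Directly from the definition of $\bar\ell_t$,
$$m(\ell_t^0-\bar\ell_t)\to\int_0^{\mathcal N(t)}v\,dv=\mathcal N(t)^2/2 .$$
Together with Lemma E.2, these limits give $m(\bar\ell_t-\mathbb E\ell_t)\to\mathcal N_2(t)/2$. By Lemma E.1, this sequence is dominated by the integrable function $\ell_t^0$. So (E.1) tends to $\tau/4$. ∎

## Appendix F: Proof of Theorem 3.5

Write the Helmert vectors as $Y_{gi}=C_g^{1/2}\zeta_{gi}$, with independent isonormal processes $\zeta_{gi}$ on $\mathcal H$. Let $u_j,v_j$ be the left and right singular vectors of $C_1^{1/2}C_2^{1/2}$. Almost surely,
$$\langle Y_{1i},Y_{2k}\rangle=\sum_j\sigma_j\zeta_{1i}(u_j)\zeta_{2k}(v_j),$$
because both sides are the image of $C_1^{1/2}C_2^{1/2}$ under the isometry $u\otimes v\mapsto\zeta_{1i}(u)\zeta_{2k}(v)$. So $L_1L_2^*$ is the matrix $M$ of Appendix C for the eigenvalues $\sigma_j$. Let $T^\circ$ be the corresponding null statistic. By (2.1),
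$$\Pi^2(\hat C_1,\hat C_2)-\frac{T^\circ}m=\frac1p\sum_i\Big\{\|Y_{1i}\|^2-\sum_j\sigma_j\zeta_{1i}(u_j)^2\Big\}+\frac1q\sum_k\Big\{\|Y_{2k}\|^2-\sum_j\sigma_j\zeta_{2k}(v_j)^2\Big\}.$$
The summands are Gaussian quadratic forms with operators $D_1$ and $D_2$. Their means are $\operatorname{tr}D_g$ and their variances are $2\|D_g\|_2^2$. Since $\operatorname{tr}D_1+\operatorname{tr}D_2=\Pi^2(C_1,C_2)$, the representation and the positivity claim follow. The central limit theorem follows because $\operatorname{Var}(T^\circ)$ is bounded.

It remains to determine when $\mathbb ET^\circ=o(\sqrt m)$. Put $\tau_J^\circ=\sum_{j>J}\sigma_j$. Removing the first $p$ coordinates one at a time and using (C.2),
$$\mathbb ET^\circ\le2\sum_{J=0}^{p-1}\tau_J^\circ+2m\tau_p^\circ .$$
This proves sufficiency.

By (C.1), $T$ is superadditive in the eigenvalue sequence. For $d$ unit eigenvalues, $\mathbb E\|M\|_1\le(p\,\mathbb E\|M\|_2^2)^{1/2}=\sqrt{pd}$. So $\mathbb ET\ge md$ when $d\ge4p$. Therefore
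$$\mathbb ET^\circ\ge m\sum_{d\ge4p}d(\sigma_d-\sigma_{d+1})\ge m\tau_{4p}^\circ .$$
Necessity follows because $\tau_J^\circ$ is monotone and $p/N\to r$. ∎

## Appendix G: Proofs for Section 3.6

**Lemma G.1.** *The $\hat e_k$ are always nonnegative. Under $H_0$ and Assumption 2, $\hat P(t)=\mathbb E(e^{\ell_t}\mid\hat C)$.*

*Proof.* Let $O$ be a Haar orthogonal $N\times N$ matrix, let $g\in\mathbb R^N$, and let $k\le\min(p,q)$. Define $f_k(g)$ as the expected sum of squared $k\times k$ minors of the upper right $p\times q$ block of $O\operatorname{diag}(g)O^\top$.

Rotating the pooled Helmert vectors preserves both their law and $\hat C$. Their Gram matrix has eigenvalues $N\hat\lambda$. Hence
$$\mathbb E(e^{\ell_t}\mid\hat C)=\sum_k(pqt^2)^{-k}f_k(N\hat\lambda).$$

The polynomial $f_k$ is symmetric and homogeneous of degree $2k$. Each minor is affine in each $g_i$, so $f_k$ has degree at most two in each variable. By the fundamental theorem on symmetric polynomials,
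$$f_k=\sum_{i+j=2k}c_i\,e_i(g)e_j(g),\qquad c_i=c_{2k-i}.$$
Adding a constant to all the $g_i$ leaves the off-diagonal block unchanged. So $\partial=\sum_i\partial/\partial g_i$ annihilates $f_k$. Since $\partial e_i=(N-i+1)e_{i-1}$, comparing coefficients gives
$$(N-i+1)c_i+(N-2k+i)c_{i-1}=0 .$$
Thus $c_i=(-1)^{k+i}c_k(N-i)!\,(N-2k+i)!/\{(N-k)!\}^2$.

To find $c_k$, let $g$ consist of $k$ ones followed by zeros. Then $c_k=\mathbb E\det(O_1^\top O_1)\det(O_2^\top O_2)$, where $O_1,O_2$ are the first $p$ and last $q$ rows of a Haar $N\times k$ frame. A standard Gaussian $N\times k$ matrix $Z$ is such a frame times the independent factor $(Z^\top Z)^{1/2}$. Taking expected determinants of its two blocks gives
$$(p)_k(q)_k=c_k\,\mathbb E\det(Z^\top Z)^2=c_k(N)_k(N+2)_k .$$
Therefore $f_k(N\hat\lambda)=(p)_k(q)_k\hat e_k$, which proves both claims. ∎

*Proof of Theorem 3.6.* (i) Put $G_t=m\{\log\hat P(t)-\mathbb E(\ell_t\mid\hat C)\}\ge0$. By Jensen's inequality and Lemma E.1, $\mathbb EG_t\le\ell_t^0$. Lemma E.2 and dominated convergence give
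$$\frac2\pi\int_0^\infty G_t\,dt\to\frac{(1-2r)^2\tau}2\quad\text{in }L^1 .$$
Since $\mathbb E(\hat C_g\mid\hat C)=\hat C$,
$$\mathbb E(T\mid\hat C)=2m\Big\{\operatorname{tr}\hat C-\frac1\pi\int_0^\infty\log\hat P(t)\,dt\Big\}+\frac2\pi\int_0^\infty G_t\,dt=\hat b+o_p(1).$$
By (C.4) and (E.2), $\mathbb E(T\mid\hat C)-\mathbb ET\to0$ in $L^1$. Hence $\hat b-\mathbb ET=o_p(1)$.

Each eigenvalue of $\hat C$ converges in probability, and so does its trace. Thus $\hat\lambda\to\lambda$ in $\ell^1$, in probability. Moreover,
$$\sum_{k>J}\sum_{j\le k}\hat\omega_{jk}^2\le\operatorname{tr}\hat C\sum_{k>J}\hat\lambda_k ,$$
so the estimated weights converge in $\ell^2$. The distribution function of $\mathcal Q$ is continuous and is strictly increasing on its support, an interval. Hence $\hat c_\alpha\to c_\alpha$ in probability, and Theorem 3.2 gives the level.

For uniformity, normalize $\tau=1$, as the test is scale invariant. The spectra in the family are then relatively compact in $\ell^1$, and the rejection probability depends only on the spectrum. It suffices to treat spectra $\lambda^{(N)}\to\lambda$ in $\ell^1$. The proofs of (C.4), (E.2) and Lemma E.2 apply to such sequences, since $\hat C_g\to C$ and the moment bounds on $\mathbb D$ depend only on $\tau$. The dominating functions $\ell_t^0$ converge in $L^1(dt)$, so the argument above applies as well.

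(ii) The spectrum $\hat\lambda$ converges almost surely in $\ell^1$ to the spectrum $\bar\lambda$ of $rC_1+(1-r)C_2$. For each $k$,
$$\hat e_k\to\sum_{i+j=2k}(-1)^{k+i}e_i(\bar\lambda)e_j(\bar\lambda)=e_k(\bar\lambda^2).$$
Since $\hat e_k\ge0$, Fatou's lemma gives $\liminf\int\log\hat P(t)\,dt\ge\pi\sum_j\bar\lambda_j$. Hence $\limsup\hat b/m\le0$. Also $\hat c_\alpha=O(1)$, whereas $T/m\to\Pi^2(C_1,C_2)>0$.

(iii) The likelihood ratio with respect to the null law has second moment $\det(I-H^2/m)^{-n_1/2}$, which is bounded for large $N$. So an event of null probability $\epsilon$ has probability at most $K\sqrt\epsilon$ under the alternative. Consequently, (C.4) holds in probability under the alternative, with $\mathbb ET$ the null mean. The limits of $\hat b-\mathbb ET$ and $\hat c_\alpha$ also persist. Every finite block of $\mathbb D$ now converges to that of $\mathbb G+C^{1/2}HC^{1/2}$. Letting $J\to\infty$ gives the stated limit. ∎

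*Proof of Corollary 3.1.* Let $\varpi,\varpi'$ be independent uniform permutations of the pooled observations $X_i$. Each permuted sample has the law of the original sample. So (C.4), or its version in Appendix D, applies to both. Furthermore,
$$\mathbb D^{\varpi}=\sum_ia_{\varpi(i)}\{(X_i-\mu_1)^{\otimes2}-C\}+o_p(1),$$
where $a_i=\sqrt m/n_1$ for $i\le n_1$ and $a_i=-\sqrt m/n_2$ otherwise. Since $\sum_ia_i=0$ and $\sum_ia_i^2\to1$, we have $\sum_ia_{\varpi(i)}a_{\varpi'(i)}\to0$ in $L^2$.

Apply the central limit theorem conditionally on the permutations. It shows that $(\mathbb D^\varpi,\mathbb D^{\varpi'})$ converges to two independent copies of $\mathbb G$. Hence $(T^\varpi-\mathbb ET,\,T^{\varpi'}-\mathbb ET)$ converges to two independent copies of $\mathcal Q$.

This is the criterion of Hoeffding (1952) for the permutation distribution of $T-\mathbb ET$ to converge in probability to the law of $\mathcal Q$. The variable $\mathcal Q$ is a nonzero series of centered $\chi^2_1$ variables, so the quantiles converge too. The likelihood ratio bound above transfers this to the Gaussian local alternatives. ∎
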